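# Initial Hints Are Free Only at the Horizon in Stochastic Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cutkosky, Dann, Das and Zhang showed that a linear bandit learner on the unit ball can finish $T$ rounds with regret $\tilde O(\sqrt T)$ against a hinted action and $\tilde O(d\sqrt T)$ against the best action. We prove that the hint stops being free once the first guarantee must hold at every round. Any algorithm whose regret against the hint is $O(\sqrt t)$ for all $t$ has worst-case regret at least $(\frac12-o(1))\,d\sqrt{t\ln d}$ for large $d$ and $t$, and we give an algorithm that attains the constant $\frac12$. More generally, suppose the regret against the hint may reach $D$ during the run and must end below $G\le D$. Then the optimal worst-case regret has order $\min\{T,\ dT/G+d\sqrt{TL}\}$, where $L=\ln\big(e+d\sqrt T/(D+\sqrt T)\big)$.

## 1 Introduction

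A learner often starts with a recommended action, such as the configuration currently in production. It should lose little against this hint, and it should still find the best action when the hint is poor. For multi-armed bandits these goals conflict (Lattimore, 2015). For linear bandits on the unit ball, Cutkosky et al. (2022) showed that they are compatible. The regret against the hint can be smaller than the minimax regret $d\sqrt T$ by a factor of $d$, up to logarithms.

Their guarantee concerns one known round $T$. Their algorithm tests the hint and, if the test fails, starts a standard bandit algorithm from scratch. That algorithm may fall far behind the hint before it catches up. A user who stops early, or who has no horizon in mind, is not protected.

This paper asks whether the temporary loss can be avoided. Can a learner keep the minimax rate $O(d\sqrt T)$ while its regret against the hint stays $o(d\sqrt T)$ *throughout* the run? The doubling trick does not settle this, because regret against a hint is not monotone in time.

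### 1.1 Our Contributions

The answer is no, and we determine the exact price. A learner that cannot fall behind the hint must pay for exploration with what it has already gained over the hint. Its gains are proportional to what it has learned, so its knowledge grows at most exponentially. We identify the best growth rate and attain it.

Our main results are as follows.

- **A lower bound.** For long horizons, worst-case regret $O(d\sqrt T)$ forces the expected regret against the hint up to $\Omega(d\sqrt T)-\sqrt T$ at some round (Theorem 1). In high dimension, a minimax-rate algorithm therefore saves only a constant factor in its peak loss, although it can save a factor $d$ at round $T$.
- **The full frontier.** We characterize the trade-off between final hint-based regret, peak hint-based regret and worst-case regret up to absolute constants (Theorem 8). This also gives the minimax rate for conservative bandits on the ball (Corollary 9).
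- **A sharp constant.** Without a known horizon, hint-based regret $\sqrt t$ costs worst-case regret $(\frac12+o(1))\,d\sqrt{t\ln d}$ (Theorem 10). With a known horizon it costs $O(d\sqrt T)$.

The factor $\sqrt{\ln d}$ fits inside the $\tilde O$ notation of Cutkosky et al., so our results are consistent with theirs. We show that their logarithms can be removed when only round $T$ counts, and that a logarithmic factor must remain when every round counts.

### 1.2 Related work

#### 1.2.1 Hints and Pareto Frontiers

Lattimore (2015) characterized the achievable regret vectors for multi-armed bandits. Cutkosky et al. (2022) introduced our setting and found the term $dT/G$ of the frontier. Both papers constrain only the last round. From the latter we take the idea of testing a hint by repeatedly perturbing along one fixed direction.

#### 1.2.2 Conservative Exploration

Conservative algorithms keep their regret against a baseline below $\alpha t$ at every round $t$ (Wu et al., 2016). For linear bandits, the bounds of Kazerouni et al. (2017), Garcelon et al. (2020) and Yang et al. (2022) have an additive cost that is quadratic in $d$. Yang et al. also prove a lower bound of order $d^2/\alpha$, by computing the budget needed for the rounds in which the baseline is not played. Our setting differs in that the baseline is a point of the sphere and can be perturbed slightly. The additive cost then becomes $d/\alpha$, and the leading term acquires a logarithm.

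#### 1.2.3 Incentivized Exploration

Paying for exploration with earlier gains, at an exponentially growing rate, is an established idea under Bayesian incentive constraints (Mansour et al., 2020; Sellke and Slivkins, 2023). Schiffer and Sellke (2025) use the curvature of the ball in this way to obtain polynomial sample complexity. Our algorithm uses the same principle without a prior, and its growth rate is optimal.

#### 1.2.4 Bandits on the Ball

The Gaussian prior in our lower bounds follows Rusmevichientong and Tsitsiklis (2010). Rajaraman et al. (2024) bound the growth of information recursively in ridge bandits, where the obstacle is a flat link function. Zhang et al. (2025) obtain the minimax rate on ellipsoids by exploring and then committing, as our algorithm does in its last stage.

## 2 Problem Setting and Notation

The action set is the unit ball of $\mathbb R^{d+1}$, with $d\ge1$. In round $t$ the learner plays $a_t$ and observes $y_t=\langle a_t,\theta\rangle+\xi_t$. Lower bounds and minimax values refer to independent standard Gaussian noise. Upper bounds hold for any conditionally $1$-sub-Gaussian noise. Like Cutkosky et al., we work with parameters of constant norm:
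$$\Theta=\{\theta:1\le\|\theta\|\le2\}.$$
The regret is $\mathrm{Reg}(t)=\sum_{n\le t}(\|\theta\|-\langle\theta,a_n\rangle)$, which is at most $4t$ on $\Theta$.

**Initial action hint:** The learner is given a unit vector $h$. Its gap is $r_h=\|\theta\|-\langle\theta,h\rangle$, and the hint-based regret is
$$\mathrm{Reg}_h(t)=\sum_{n\le t}\langle\theta,h-a_n\rangle=\mathrm{Reg}(t)-t\,r_h .$$

**Objective:** An algorithm has *final budget* $G$ if $\mathbb E\,\mathrm{Reg}_h(T)\le G$ for all $\theta\in\Theta$. It has *peak budget* $D$ if $\mathbb E\,\mathrm{Reg}_h(t)\le D$ for all $t\le T$ and $\theta\in\Theta$. Its worst-case regret is $R=\sup_{\theta\in\Theta}\mathbb E\,\mathrm{Reg}(T)$. For $0<G\le D$, let $R^\star(T,G,D)$ be the infimum of $R$ over randomized algorithms with these budgets.

**Additional notation:** We write $\theta=\theta_0h+v$ with $v\perp h$, and fix an orthonormal basis $e_1,\dots,e_d$ of $h^\perp$. The orthogonal projection onto a subspace $V$ is $P_V$. The symbols $O(\cdot)$ and $\asymp$ hide only absolute constants. Throughout,
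$$L=L(T,D)=\ln\Big(e+\frac{d\sqrt T}{D+\sqrt T}\Big).$$

## 3 Regret Lower Bounds

Our main lower bound constrains only the peak budget, and only in expectation. It therefore also covers learners that use gains on some runs to offset losses on others.

**Theorem 1.** *Every algorithm with peak budget $D$ satisfies the following.*

*(a) $R\ge c\min\{T,d\sqrt{TL}\}$ for an absolute constant $c>0$.*

*(b) For each $\epsilon\in(0,\frac12]$ there is $C_\epsilon$ such that, if $L\ge C_\epsilon$ and $T\ge C_\epsilon d^2L$, then $R\ge(\frac12-\epsilon)\,d\sqrt{TL}$.*

The proofs for this section are in Appendix A. By part (a), if $T\ge d^2\ln(e+d)$ and $R\le A\,d\sqrt T$, then
$$D\ge e^{-A^2/c^2}\,d\sqrt T-\sqrt T .$$
A bound on $\max_t\mathrm{Reg}_h(t)$ that fails with probability $\delta$ gives peak budget $D+4\delta T$. So the theorem also applies to high-probability guarantees with $\delta\le T^{-1/2}$, with $L$ changed by an additive constant.

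For intuition, take $\theta=h+v$ with $v\sim N(0,sI_d)$. Perturbations of total squared length $S\ll d/s$ cost about $S/2$. They reveal enough to beat the hint by at most about $s^2S/2$ per round. Once the budget is spent, $S$ can therefore grow only at rate $s^2$. It needs about $L/s^2$ rounds to reach $d/s$, and the regret per round until then is about $ds/2$. Choosing $s^2=L/T$ gives $\frac12d\sqrt{TL}$.

The second bound concerns the final budget. Its last assertion is the trade-off of Cutkosky et al. We give a proof for our class $\Theta$ that also tracks the confidence level.

**Theorem 2.** *Let $\ell\ge3$, and suppose that $\mathbb P(\mathrm{Reg}_h(T)>G)\le e^{-\ell}$ when $\theta=h$. Then, for an absolute constant $c>0$,*
$$R\ge c\min\Big\{T,\ \min\{\sqrt\ell,d\}\,\frac{dT}{G}\Big\}.$$
*In particular, final budget $G$ implies $R\ge c'\min\{T,dT/G\}$ for an absolute constant $c'>0$.*

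## 4 New Algorithm for Using a Hint at Every Round

Fix an accuracy $\epsilon\in(0,\frac1{20}]$. In this section and Appendix B, the positive constants $C,c$ depend only on $\epsilon$ and may change from line to line.

Our basic step measures $\langle\theta,u\rangle$ while staying close to a center $z$. Its *energy* $S$ is the total squared length of its perturbations.

> **Algorithm 1: Probe$(z,q,u,S)$**
>
> Input: unit vectors $z,u$, a bound $q\in(0,\epsilon]$ on the squared perturbation, and energy $S>0$.
>
> 1. Write $u=z\cos\phi+p\sin\phi$ with a unit vector $p\perp z$. Set $n=\lceil S/(2q)\rceil$ and $\beta=\sqrt{S/(2n)}$.
> 2. Alternate between the actions $\sqrt{1-\beta^2}\,z\pm\beta p$, playing each $n$ times. Let $\bar y_\pm$ be their average rewards.
> 3. Return $\dfrac{\bar y_+-\bar y_-}{2\beta}\sin\phi+\dfrac{\bar y_++\bar y_-}{2\sqrt{1-\beta^2}}\cos\phi$.

**Lemma 3.** *Probe uses at most $S/q+2$ rounds and has $\beta^2\le q$. Given the past, its output minus $\langle\theta,u\rangle$ is centered and sub-Gaussian with variance proxy $1/S$.*

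### 4.1 Certifying an Improvement over the Hint

Long before $\theta$ can be estimated, a noisy estimate of $v$ is weakly correlated with $v$. We measure $\theta$ in the plane spanned by $h$ and this estimate, and move to the best action in that plane. The next lemma shows that we can then perturb the new action by almost its distance from $h$ and still beat the hint.

**Lemma 4.** *Let $V$ be a subspace containing $h$, and let $Y\in V\setminus\{0\}$. Put*
$$z=Y/\|Y\|,\qquad\omega=\|z-h\|,\qquad W=\omega\|Y\|,\qquad\eta=\|Y-P_V\theta\|.$$
*If $0\le\beta^2\le\min\{\epsilon,(1-2\epsilon)\omega^2\}$, then*
$$\big\langle\theta,\sqrt{1-\beta^2}\,z-h\big\rangle\ge\omega\,(\epsilon W/2-2\eta).$$

Algorithm 2 repeats this step with geometrically increasing energy. It uses large perturbations while the peak budget allows them, and the perturbations of Lemma 4 afterwards. It stops when round $T$ is reached. For now assume
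$$d\le G\le D\le d\sqrt T,\qquad \sqrt T\ge12d/\epsilon^2. \tag{1}$$

> **Algorithm 2: Reinvest$(h,T,G,D,\ell)$**, with confidence parameter $\ell\ge1$
>
> Set $K=600/\epsilon^3$, $S_{-1}=0$ and $S_j=(1+\epsilon)^jG$ for $j\ge0$. Let $J$ be the first index with $S_J\ge d\sqrt T$. Initialize $z=h$ and $q=\epsilon$.
>
> For each epoch $j=0,\dots,J$:
>
> 1. *Explore.* Call Probe$(z,q,e_i,(S_j-S_{j-1})/d)$ for $i=1,\dots,d$. Define $\hat v_j\in h^\perp$ by letting its $i$-th coordinate be the energy-weighted average of these outputs for $e_i$ over epochs $0,\dots,j$. Let $u_j=\hat v_j/\|\hat v_j\|$, or $u_j=e_1$ if $\hat v_j=0$.
> 2. *Measure.* Set $Y_j=\text{Probe}(z,q,h,\epsilon^2S_j)\,h+\text{Probe}(z,q,u_j,\epsilon^2S_j)\,u_j$. Define $z_j,\omega_j,W_j$ from $Y_j$ as in Lemma 4, with $W_j=0$ if $Y_j=0$.
> 3. *Test.* Test $j$ passes if $\|Y_j\|\le3$ and $W_j^2\ge\max\{\ell/G,\ K\min\{S_{j+1},D\}/T\}$. Test $J$ also requires $\|Y_J\|\ge\frac14$.
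> 4. *If it fails,* play one action in all remaining rounds. This action is $h$ if $j=0$. Otherwise it is $h+\nu(z_{j-1}-h)$, where $\nu=K\min\{S_j,D\}/(3TW_{j-1}\omega_{j-1})$.
> 5. *If it passes,* set $z=z_j$. Set $q=\epsilon$ if $S_{j+1}\le D$, and $q=\min\{\epsilon,(1-2\epsilon)\omega_j^2\}$ otherwise.
>
> After epoch $J$, play $z_J$ in all remaining rounds.

A passed test has $3W_j\omega_j\ge W_j^2$. Hence $\nu\le1$, and the action in step 4 lies in the ball. Its purpose is to earn back the earlier losses by round $T$.

**Lemma 5 (Hint-based regret).** *Assume (1) and $\theta\in\Theta$. There is a random variable $\Lambda\ge0$ with $\mathbb E\Lambda\le CG$ and $\mathbb P(\Lambda>0)\le Ce^{-c\ell}$ such that*
$$\max_{t\le T}\mathrm{Reg}_h(t)\le C(D+\Lambda),\qquad \mathrm{Reg}_h(T)\le C(G+\Lambda).$$

**Lemma 6 (Worst-case regret).** *Assume (1) and $\theta\in\Theta$, and put $d_\ell=d\sqrt\ell+\ell$. For all $t\le T$,*
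$$\mathbb E\,\mathrm{Reg}(t)\le\big(\tfrac12+O(\epsilon)\big)d\sqrt{tL}+C\Big(d\sqrt T+\min\{T,d^2L\}+Tr_he^{-cGr_h/d_\ell}\Big).$$

**Remark:** Step 2 measures only two coordinates, so an $O(\epsilon)$ fraction of each epoch's energy suffices for it. Almost all gains go into further exploration, which is why the constant matches Theorem 1.

Rescaling the inputs and removing assumption (1) gives our main upper bound.

**Theorem 7 (Main Regret Bound).** *For all $T$, all $0<G\le D$ and all $\ell\ge1$, there is a deterministic algorithm with the following properties for every $\theta\in\Theta$.*

*(a) The bounds $\mathrm{Reg}_h(T)\le G$ and $\max_{t\le T}\mathrm{Reg}_h(t)\le D$ hold in expectation. They also hold jointly with probability at least $1-e^{-\ell}$.*

*(b) For all $t\le T$,*
$$\mathbb E\,\mathrm{Reg}(t)\le\big(\tfrac12+\epsilon\big)d\sqrt{tL}+C\Big(\big(d+\tfrac\ell d\big)\sqrt T+\min\{T,d^2L\}+Tr_he^{-cGr_h/d_\ell}\Big).$$
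*The last term is at most $Cd_\ell T/G$.*

## 5 Trade-offs on the Pareto Frontier

The upper and lower bounds match for every pair of budgets, and each budget controls its own term.

**Theorem 8 (Pareto Frontier).** *For all $d,T\ge1$ and $0<G\le D$,*
$$R^\star(T,G,D)\asymp\min\Big\{T,\ \frac{dT}{G}+d\sqrt{TL}\Big\}.$$
*If $L$, $T/(d^2L)$ and $G^2L/T$ all tend to infinity, then $R^\star=(\frac12+o(1))\,d\sqrt{TL}$.*

For example, take $G=\sqrt T$ with $d\to\infty$ and $T\gg d^2\ln d$. A peak budget of $d\sqrt T$ gives $R^\star\asymp d\sqrt T$, so the hint is free. A peak budget of $d^{\gamma}\sqrt T$, with $0\le\gamma<1$ fixed, gives
$$R^\star=\big(\tfrac12+o(1)\big)\,d\sqrt{(1-\gamma)\,T\ln d}.$$

Budgets that grow linearly in time give the conservative bandit problem.

**Corollary 9.** *Let $\alpha>0$ and $L_\alpha=L(T,\alpha T)$. Among algorithms with $\mathbb E\,\mathrm{Reg}_h(t)\le\alpha t$ for all $t\le T$ and $\theta\in\Theta$, the optimal worst-case regret has order*
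$$\min\big\{T,\ d/\alpha+d\sqrt{TL_\alpha}\big\}.$$
*If instead $\mathrm{Reg}_h(t)\le\alpha t$ must hold for all $t\le T$ with probability $1-\delta$, then expected regret $O(d_\ell/\alpha+d\sqrt{TL_\alpha}+\ell\sqrt T/d)$ is achievable, where $\ell=1+\ln(\log_2(2T)/\delta)$.*

## 6 Unknown Horizon

For $g>0$, consider algorithms that run forever and satisfy $\mathbb E\,\mathrm{Reg}_h(t)\le g\sqrt t$ for all $t$ and all $\theta\in\Theta$. Let $\mathcal C_d(g)$ be the infimum, over these algorithms, of
$$\limsup_{t\to\infty}\ \sup_{\theta\in\Theta}\ \frac{\mathbb E\,\mathrm{Reg}(t)}{\sqrt t}.$$

**Theorem 10.** *Let $L_g=\ln(e+d/(1+g))$. Then $\mathcal C_d(g)\asymp d/g+d\sqrt{L_g}$. For every fixed $g>0$,*
$$\lim_{d\to\infty}\frac{\mathcal C_d(g)}{d\sqrt{\ln d}}=\frac12 .$$

By Theorem 8, the corresponding coefficient for a known horizon with only a final budget has order $d/g+d$. The cost of not knowing the horizon is therefore unbounded as $d$ grows.

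## 7 Conclusion

On the unit ball, a hint is free for a learner that may temporarily fall about $d\sqrt T$ behind it. A smaller allowance multiplies the worst-case regret by $\sqrt L$, up to constants. Our results concern parameters of constant norm and expected worst-case regret, and the leading constant is sharp only as $L\to\infty$. We have not determined the peak-budget frontier for other action sets or for several hints.

## Appendix A. Proofs of Regret Lower Bounds

Both proofs use the prior $\theta=h+v$, where $v\sim N(0,sI_d)$ on $h^\perp$ and $0<s\le1/(16d)$. Expectations in this appendix include the prior. Put $N=Tds$.

**Parameters outside $\Theta$.** We have $\theta\notin\Theta$ exactly when $\|v\|^2>3$. In that case
$$2\|\theta\|\le(\|v\|^2-1)^2\le(\|v\|^2-ds)^2 .$$
The right side has mean $2ds^2$, and each round has regret at most $2\|\theta\|$. Since also $\mathrm{Reg}_h(t)\le\mathrm{Reg}(T)$, an algorithm with peak budget $D$ satisfies
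$$\mathbb E\,\mathrm{Reg}(T)\le R+2sN,\qquad \mathbb E\,\mathrm{Reg}_h(t)\le\min\{D,R\}+2sN. \tag{2}$$

**The posterior.** Let $x_t=P_{h^\perp}a_t$. Then $\langle a_t,h\rangle\le\sqrt{1-\|x_t\|^2}\le1-\|x_t\|^2/2$, so
$$\langle\theta,h-a_t\rangle\ge\tfrac12\|x_t\|^2-\langle x_t,v\rangle. \tag{3}$$
Let $\mathcal F_t$ be generated by all of the learner's internal randomness and the first $t$ rewards. Thus $a_{t+1}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the law of $v$ is $N(m_t,\Sigma_t)$, where
$$\Sigma_t=(s^{-1}I+V_t)^{-1},\qquad V_t=\sum_{n\le t}x_nx_n^\top .$$
The posterior means $m_t$ form a martingale with $m_0=0$.

**Lemma 11.** *For every $\epsilon\in(0,\frac12]$, an algorithm with peak budget $D$ satisfies*
$$R\ge N\Big(\frac12-\frac52ds\Big)-\Big(\min\{D,R\}+\frac{sT}{\epsilon^2}\Big)\Big(e^{s^2T/(1-\epsilon)^2}-1\Big).$$

*Proof.* Define
$$M_t=\mathbb E\|m_t\|^2,\qquad A_t=\sum_{n=0}^{t-1}M_n,\qquad X_t=\sum_{n=0}^{t-1}\mathbb E\|x_{n+1}-m_n\|^2 .$$
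Conditioning (3) on the past and completing the square gives
$$\mathbb E\,\mathrm{Reg}_h(t)\ge\tfrac12(X_t-A_t). \tag{4}$$

We next bound $M_t$ in terms of $X_t$. The point is that playing the posterior mean itself teaches the learner very little. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $V_t$. By the law of total variance, $M_t=\mathbb E\operatorname{tr}(sI-\Sigma_t)$. On every sample path, and for every subspace $U\subseteq h^\perp$ of dimension $k$,
$$\operatorname{tr}(sI-\Sigma_t)=\sum_i\frac{s^2\lambda_i}{1+s\lambda_i}\le ks+s^2\sum_{i>k}\lambda_i\le ks+s^2\sum_{n\le t}\operatorname{dist}(x_n,U)^2. \tag{5}$$
The last step uses $\operatorname{tr}(P_UV_t)\le\lambda_1+\dots+\lambda_k$.

Let $b=\lceil\epsilon^2/s^2\rceil$ and $[n]=b\lfloor n/b\rfloor$. Since (5) holds pathwise, we may take $U=\operatorname{span}\{m_{[n]}:0\le n<t\}$. Because $m_0=0$, its dimension is at most $T/b\le Ts^2/\epsilon^2$. Moreover,
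$$\operatorname{dist}(x_{n+1},U)^2\le\|x_{n+1}-m_{[n]}\|^2\le\frac{\|x_{n+1}-m_n\|^2}{1-\epsilon}+\frac{\|m_n-m_{[n]}\|^2}{\epsilon}.$$

The martingale property gives $\mathbb E\|m_n-m_{[n]}\|^2=M_n-M_{[n]}$, and $M_n$ is nondecreasing. Each block of indices with the same $[n]$ has at most $b-1$ nonzero such terms. Each term is at most the increase of $M$ over that block. Hence
$$\sum_{n<t}(M_n-M_{[n]})\le(b-1)M_t\le\epsilon^2M_t/s^2 .$$
Taking expectations in (5) now gives $M_t\le s^3T/\epsilon^2+s^2X_t/(1-\epsilon)+\epsilon M_t$. Therefore
$$M_t\le\gamma\,(sT/\epsilon^2+X_t),\qquad\gamma=s^2/(1-\epsilon)^2 .$$

Combining this with (2) and (4), we get $M_t\le\gamma(B+A_t)$, where
$$B=2\min\{D,R\}+4sN+sT/\epsilon^2\le2\big(\min\{D,R\}+sT/\epsilon^2\big).$$
Thus $B+A_{t+1}\le(1+\gamma)(B+A_t)$, and so $A_T\le B(e^{\gamma T}-1)$.

Finally, $\sqrt{1+x}-1\ge x/2-x^2/8$ gives $\mathbb E\,r_h\ge ds/2-d(d+2)s^2/8$. By (2) and (4),
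$$R\ge T\,\mathbb E\,r_h-A_T/2-2sN .$$
The lemma follows because $(d+2)s/8+2s\le\frac52ds$. ∎

**Proof of Theorem 1.** With $\epsilon=\frac12$, Lemma 11 gives
$$R\ge N/3-\big(\min\{D,R\}+4sT\big)\big(e^{4s^2T}-1\big). \tag{6}$$
First take $s=\min\{1/(16d),1/(10\sqrt T)\}$. Then $e^{4s^2T}-1\le1/24$. Since $sT\le N$, we get $R\ge N/6-R/24$, and hence
$$R\ge\min\{T,d\sqrt T\}/112 \tag{7}$$
for every algorithm. This proves (a) when $L\le8$ or $T\le256d^2$.

For the other cases, note that $s\ge T^{-1/2}$ and $L\ge2$ imply
$$\frac{D+sT}{N}\le\frac{D+\sqrt T}{d\sqrt T}=\frac1{e^L-e}\le2e^{-L}. \tag{8}$$
If $L>8$ and $T>256d^2$, take $s=\min\{1/(16d),\sqrt{L/(8T)}\}\ge T^{-1/2}$. Then (6) and (8) give $R\ge N(\frac13-8e^{-L/2})\ge N/6$. This completes (a).

For (b), take $s^2=(1-\epsilon)^3L/T$. When $C_\epsilon$ is large, $T^{-1/2}\le s\le1/(16d)$. Lemma 11 and (8) give
$$R\ge(1-\epsilon)^{3/2}\,d\sqrt{TL}\,\Big(\frac12-\frac52\,d\sqrt{L/T}-\frac{2e^{-\epsilon L}}{\epsilon^2}\Big).$$
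For large $C_\epsilon$, the two subtracted terms sum to at most $\epsilon/4$. Since $(1-\epsilon)^{3/2}\ge1-\frac32\epsilon$, the claim follows. ∎

**Proof of Theorem 2.** If $G>10^{-4}d\sqrt T$, the claim follows from (7). Otherwise take $s=\min\{\sqrt\ell/(6G),\,10^{-4}/d\}$.

Let $\tau$ be the largest $t\le T$ with $\sum_{n\le t}\|x_n\|^2\le2G$. It is a stopping time because $x_{t+1}$ is $\mathcal F_t$-measurable. Let $H=\{\tau=T\}$, and let $\mathbb P_0$ be the law under $\theta=h$. By (3), $\mathbb P_0(H^c)\le e^{-\ell}$.

Under the prior,
$$\mathbb E\big[\|m_t-m_{t-1}\|^2\mid\mathcal F_{t-1}\big]=\frac{\|\Sigma_{t-1}x_t\|^2}{1+x_t^\top\Sigma_{t-1}x_t}\le s^2\|x_t\|^2 .$$
Thus $\mathbb E\|m_\tau\|^2\le2Gs^2$, and Doob's inequality gives $\mathbb E\max_{t\le\tau}\|m_t\|^2\le8Gs^2$.

Given $\mathcal F_{t-1}$, the variable $y_t-\langle a_t,h\rangle$ has law $N(\langle x_t,m_{t-1}\rangle,1+w_t)$ with $0\le w_t\le s\|x_t\|^2$. Its Kullback–Leibler divergence from $N(0,1)$ is at most $\frac12\|x_t\|^2\|m_{t-1}\|^2+w_t^2/4$. By the chain rule, the divergence of $\mathbb P$ from $\mathbb P_0$ on $\mathcal F_\tau$ is at most $8G^2s^2+G^2s^2\le\ell/4$. Data processing gives $\ell\,\mathbb P(H^c)\le\ell/4+\ln2$, so $\mathbb P(H)\ge\frac12$.

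The Chernoff bound for $\chi^2_d$ gives $\mathbb P(\|v\|^2\le ds/64)\le(e/64)^{d/2}\le\frac14$. Outside this event $r_h\ge ds/192$. Hence $\mathbb E[\mathbf 1_Hr_h]\ge ds/768$. Also $\|\sum_{t\le\tau}x_t\|\le\sqrt{2GT}$, so
$$\mathbb E\Big[\mathbf 1_H\sum_{t\le\tau}\langle x_t,v\rangle\Big]=\mathbb E\Big[\mathbf 1_H\sum_{t\le\tau}\langle x_t,m_\tau\rangle\Big]\le2Gs\sqrt T\le2\cdot10^{-4}N .$$
Regret is nonnegative on $H^c$. By (2) and (3),
$$R\ge N/768-2\cdot10^{-4}N-2sN\ge N/2000,$$
which proves the first assertion.

When $\theta=h$, the hint-based regret is nonnegative. The second assertion therefore follows from Markov's inequality, using threshold $e^3G$ and $\ell=3$. ∎

## Appendix B. Proofs of Regret Upper Bounds

**Proof of Lemma 3.** The bounds on $2n$ and $\beta$ are immediate, and the output equals $\langle\theta,u\rangle$ when there is no noise. The output is linear in the rewards, with weights fixed at the start of the call. Since $\beta^2\le\frac12$, the squared weights sum to
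$$\frac1{2n}\Big(\frac{\sin^2\phi}{\beta^2}+\frac{\cos^2\phi}{1-\beta^2}\Big)\le\frac1{2n\beta^2}=\frac1S .\qquad∎$$

**Proof of Lemma 4.** Put $\gamma=1-\sqrt{1-\beta^2}$. Then $\gamma\le\beta^2(1+\beta^2)/2\le(1-\epsilon)\omega^2/2$. The vector $w=(1-\gamma)z-h$ lies in $V$, and $\|w\|\le\omega+\gamma\le2\omega$ because $\omega\le2$. Using $1-\langle z,h\rangle=\omega^2/2$, we obtain
$$\langle\theta,w\rangle\ge\langle Y,w\rangle-2\omega\eta=\|Y\|(\omega^2/2-\gamma)-2\omega\eta\ge\epsilon W\omega/2-2\omega\eta.\qquad∎$$

**Conventions for Algorithm 2.** In each round of a probe, replace the action by its pair average $\sqrt{1-\beta^2}\,z$. This changes every cumulative regret by at most $1\le G$, so we compute regrets with the averaged actions.

A run may be cut short by round $T$ or by a failed test. For the analysis, complete the remaining probes with noiseless rewards, keeping $z$ and $q$ fixed after a failure. Then $\hat v_j$ and $Y_j$ are defined for all $j\le J$, and Lemma 3 still applies. Put
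$$\zeta_j=\hat v_j-v,\qquad\theta^{(j)}=P_{\operatorname{span}(h,u_j)}\theta,\qquad\eta_j=\|Y_j-\theta^{(j)}\| .$$
Applying Lemma 3 to the probes in succession gives, for all $w\in h^\perp$ and $x>0$,
$$\mathbb E\,e^{\langle w,\zeta_j\rangle}\le e^{\|w\|^2d/(2S_j)},\qquad \mathbb P(\eta_j>x)\le4e^{-\epsilon^2S_jx^2/4}. \tag{9}$$

Epoch $j$ has total energy $E_j=S_j-S_{j-1}+2\epsilon^2S_j\le2S_j$. Its length satisfies
$$n_j\le E_j/q+2(d+2)\le E_j/q+6S_j. \tag{10}$$
Call epoch $j$ *budgeted* if $S_j\le D$, and *self-financed* otherwise. Budgeted epochs use $q=\epsilon$, so they have $n_j\le3S_j/\epsilon$. If epoch $k$ is budgeted, then
$$\text{epochs }0,\dots,k\text{ last at most }6S_k/\epsilon^2\le T/2\text{ rounds and have regret at most }24S_k/\epsilon^2. \tag{11}$$

**Proof of Lemma 5.** Let $F_j=\{\eta_j>\frac\epsilon8\sqrt{\ell/G}\}$ and define
$$\Lambda=\sum_{j\le J}S_j^2\eta_j^2\mathbf 1_{F_j}.$$
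By (9), $\mathbb P(F_j)\le4e^{-c\ell S_j/G}$. By (9) and Cauchy–Schwarz, $\mathbb E[\eta_j^2\mathbf 1_{F_j}]\le(C/S_j)e^{-cS_j/G}$. Summing over the geometric sequence $S_j$ gives $\mathbb P(\Lambda>0)\le Ce^{-c\ell}$ and $\mathbb E\Lambda\le CG$.

Assign the following rounds to a passed test $j$:

- epoch $j+1$, if it is self-financed;
- all rounds after a failure of test $j+1$;
- all rounds after epoch $J$, if $j=J$.

Every unassigned round belongs to a budgeted epoch or plays $h$. Call a passed test *sound* if $\eta_j\le\epsilon W_j/8$.

*Sound tests.* If test $j$ is sound, the lower bound in Lemma 4 is at least $\epsilon W_j\omega_j/4\ge\epsilon W_j^2/12$. In step 4, the gain is $\nu$ times that of $z_j$. By the threshold in step 3 and the definition of $\nu$, each assigned round beats the hint by at least
$$\frac{\epsilon K\min\{S_{j+1},D\}}{12T}. \tag{12}$$

*Unsound tests.* If test $j$ passes and is not sound, then $F_j$ holds. In particular $\eta_j\sqrt{S_j}\ge\epsilon/8$. Since $W_j\ge S_j^{-1/2}$, both $S_j$ and $S_j\eta_j/W_j$ are at most $CS_j^2\eta_j^2$. By Lemma 4, each assigned round loses at most $2\omega_j\eta_j$ against the hint, multiplied by $\nu$ in step 4. We bound the three kinds of assigned rounds separately.

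- A self-financed epoch has $n_{j+1}\le CS_j/\omega_j^2$ by (10). As $W_j\le3\omega_j$, it loses at most $CS_j\eta_j/W_j$.
- Step 4 loses at most $2T\nu\omega_j\eta_j\le CS_j\eta_j/W_j$.
- If $j=J$, then $\omega_J\le4W_J\le32\eta_J/\epsilon$. The final rounds lose at most $CT\eta_J^2\le CS_J^2\eta_J^2$.

So the positive losses of all assigned rounds sum to at most $C\Lambda$. Together with (11), this bounds $\max_t\mathrm{Reg}_h(t)$.

For the final bound, let $k$ be the last budgeted epoch played. It remains to account for the loss $24S_k/\epsilon^2$ in (11). If $k=0$, this loss is at most $CG$. If some passed test $j\ge k-1$ is unsound, then $S_k\le2S_j\le C\Lambda$. Otherwise at least $T/2$ rounds follow epoch $k$, and each is assigned to a sound test $j\ge k-1$. By (12), these rounds gain at least $\epsilon KS_k/24=25S_k/\epsilon^2$, which covers the loss. ∎

**Proof of Lemma 6.** Write $\rho=\|\theta\|$. Define $\psi=\|v\|$ if $\theta_0>-\frac12$, and $\psi=1$ otherwise. In the first case $\psi^2=r_h(\rho+\theta_0)$, and in the second $\frac32\le r_h\le4$. In both cases,
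$$r_h/4\le\psi^2\le4r_h,\qquad\psi\le\rho .$$
We first treat instances with
$$\psi^2\ge16K\big(d_\ell/G+d/\sqrt T\big). \tag{13}$$

*Step 1: The estimates improve at the expected rate.* Define $\mu_j>0$ by
$$\frac1{\mu_j^2}=\frac1{\psi^2}+\frac{d^2}{S_j\psi^4}.$$
Let $W(y)=\big\|y-\|y\|h\big\|$. This function is $2$-Lipschitz, and $W_j=W(Y_j)$. Let $\mathcal E$ be the event that, for all $j\le J$,
$$\eta_j\le\epsilon\mu_j/16\qquad\text{and}\qquad W(\theta^{(j)})\ge(1-3\epsilon)\mu_j .$$

By (13), $S_j\psi^2/d\ge1$, and so $S_j\mu_j^2\ge S_j\psi^2/(2d)$. By (9), the first condition fails with probability at most $4e^{-cS_j\psi^2/d}$.

If $\theta_0\le-\frac12$, the second condition always holds, because $W(\theta^{(j)})\ge2|\theta_0|\ge1\ge\mu_j$. Otherwise $\psi=\|v\|$. By (9) and Lemma 12, outside an event of probability $3e^{-\epsilon^2S_j\psi^2/(2d)}$,
$$|\langle\zeta_j,v\rangle|\le\epsilon\psi^2,\qquad\|\zeta_j\|\le d/\sqrt{S_j}+\epsilon\psi .$$
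These inequalities imply $\langle\hat v_j,v\rangle\ge(1-\epsilon)\psi^2$ and $\|\hat v_j\|^2\le(1+2\epsilon)^2(\psi^2+d^2/S_j)$. Therefore $W(\theta^{(j)})\ge\langle u_j,v\rangle\ge(1-3\epsilon)\mu_j$. Summing over $j$ gives
$$\mathbb P(\mathcal E^c)\le Ce^{-cGr_h/d}. \tag{14}$$

*Step 2: On $\mathcal E$, every test passes and is sound.* On $\mathcal E$ we have
$$W_j\ge(1-4\epsilon)\mu_j\ge\mu_j/2,\qquad\|Y_j\|\le(1+\epsilon)\rho\le3,\qquad\omega_j\ge(1-5\epsilon)\mu_j/\rho. \tag{15}$$
Hence $\eta_j\le\epsilon W_j/8$ and $W_j^2\ge\frac18\min\{\psi^2,S_j\psi^4/d^2\}$. By (1) and (13),
$$\psi^2\ge16K\max\{\ell/G,\ D/T\},\qquad S_j\psi^4/d^2\ge(16K)^2\max\{\ell/G,\ S_j/T\}.$$
So $W_j^2$ meets the threshold in step 3.

It remains to check that $\|Y_J\|\ge\frac14$. If $|\theta_0|\ge\frac12$, then $\|Y_J\|\ge\frac12-\eta_J\ge\frac14$. Otherwise $\psi^2\ge\frac34$. Since $S_J\ge12d^2/\epsilon^2$, we get $\mu_J\ge0.8$, and so $\|Y_J\|\ge W_J/2\ge0.4\mu_J\ge\frac14$.

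*Step 3: Early epochs.* We have $E_{j+1}\le(1+3\epsilon)\epsilon S_j$. By (10) and (15), a self-financed epoch $j+1$ has length
$$n_{j+1}\le\big(1+O(\epsilon)\big)\,\epsilon\,\frac{\rho^2d^2}{\psi^4}+C\,\frac{S_j}{\psi^2}\qquad\text{on }\mathcal E. \tag{16}$$
Put $S^\circ=d^2/\psi^2$. Call such an epoch *early* if $S_j\le S^\circ$, and *late* otherwise.

By (13), $S^\circ\le\min\{dD,d\sqrt T\}$, and so $S^\circ/D\le2e^L$. There are therefore at most $2+(L+1)/\ln(1+\epsilon)$ early epochs. By (16), their total length is at most
$$n^\circ=\Big(\big(1+O(\epsilon)\big)L+C\Big)\frac{\rho^2d^2}{\psi^4}.$$
Each of their rounds beats the hint, by (12). Their regret up to time $t$ is thus at most $r_h\min\{t,n^\circ\}$.

If $r_h>\epsilon$, this is at most $C\min\{T,d^2L\}$. If $r_h\le\epsilon$, then $\psi^2=r_h(2\rho-r_h)\ge(2-\epsilon)\rho r_h$, and
$$r_h\min\{t,n^\circ\}\le r_h\sqrt{tn^\circ}\le\big(\tfrac12+O(\epsilon)\big)d\sqrt{tL}+Cd\sqrt T .$$

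*Step 4: All other rounds on $\mathcal E$.* Budgeted epochs cost at most $Cd\sqrt T$ by (11). Since $\hat v_j$ is a multiple of $u_j$, we have $\|\theta-\theta^{(j)}\|\le\|\zeta_j\|$. The gap of $z_j$ is therefore
$$\frac\rho2\Big\|z_j-\frac\theta\rho\Big\|^2\le\frac2\rho\|Y_j-\theta\|^2\le2\big(\eta_j^2+\|\zeta_j\|^2\big).$$
By (9), the right side has mean at most $Cd^2/S_j$.

A probe round adds at most $2\beta^2$ to the gap of its center. These additions total at most $2\sum_jE_j\le CS_J$.

By (16), a late epoch has length at most $CS_j/\psi^2$ on $\mathcal E$. The gap of its center thus contributes at most $CS^\circ$ in expectation. There are at most $C(1+\ln(S_J/S^\circ))$ late epochs, and
$$S^\circ\big(1+\ln(S_J/S^\circ)\big)\le S_J\le2d\sqrt T .$$
The rounds after epoch $J$ contribute at most $CTd^2/S_J\le Cd\sqrt T$. So the total for this step is at most $Cd\sqrt T$.

*Step 5: The remaining cases.* Lemma 5 always gives $\mathrm{Reg}(t)\le Tr_h+C(D+\Lambda)$. By (14), the event $\mathcal E^c$ therefore contributes at most $CTr_he^{-cGr_h/d}+Cd\sqrt T$. Since $d\le d_\ell$, this proves the lemma under (13).

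If (13) fails, then $r_h\le Cd/\sqrt T$ or $r_h\le Cd_\ell/G$. In the first case $Tr_h\le Cd\sqrt T$. In the second, $Tr_h\le CTr_he^{-cGr_h/d_\ell}$. The same consequence of Lemma 5 completes the proof. ∎

**Proof of Theorem 7.** Use an internal accuracy that is a sufficiently small constant multiple of $\epsilon$. For a large constant $C_0$ depending on $\epsilon$, set
$$G'=\min\{G/C_0,d\sqrt T\},\qquad D'=\min\{D/C_0,d\sqrt T\},\qquad\ell'=C_0\ell .$$

If (1) fails for these inputs, always play $h$. Part (a) is then trivial, and the regret is at most $Tr_h$. Either $T\le Cd^2$, in which case $Tr_h\le Cd\sqrt T$, or $G<C_0d$, in which case $Gr_h/d_\ell\le4C_0$. Both cases give (b).

Otherwise run Reinvest$(h,T,G',D',\ell')$. Lemma 5 gives (a). For (b), apply Lemma 6 and note that $L(T,D')\le L(T,D)+C$. If $G'=G/C_0$, the last term of Lemma 6 has the required form. If $G'=d\sqrt T$, it is at most
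$$Cd_\ell T/G'=C(\sqrt\ell+\ell/d)\sqrt T\le C(d+\ell/d)\sqrt T .$$
Here, and for the last sentence of the theorem, we use $xe^{-x}\le1$. ∎

### B.1 Proofs for the Pareto frontier and unknown horizon

**Proof of Theorem 8.** The lower bounds follow from Theorems 1 and 2. For the upper bound, use Theorem 7 with $\ell=1$, together with $\min\{T,d^2L\}\le d\sqrt{TL}$ and $R\le4T$. In the stated limit, each of $d\sqrt T$, $d^2L$ and $dT/G$ is $o(d\sqrt{TL})$. Letting $\epsilon\to0$ gives the constant $\frac12$. ∎

**Proof of Corollary 9.** The lower bound is Theorem 8 with $G=D=\alpha T$.

For the upper bounds, play $h$ in round 1. On rounds $2^k<t\le2^{k+1}$, run the algorithm of Theorem 7 afresh with horizon $2^k$, budgets $G=D=\alpha2^{k-1}$ and $\epsilon=\frac1{20}$. Use $\ell=1$ for the constraint in expectation, and the stated $\ell$ otherwise. The budgets of the blocks begun by round $t$ sum to at most $\alpha t$. This gives the constraint, after a union bound over at most $\log_2(2T)$ blocks in the high-probability case.

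For $2^k\le T$ we have $L(2^k,\alpha2^{k-1})\le L_\alpha+\ln(2\sqrt{T/2^k})$. So all terms of Theorem 7(b) except the last sum over blocks to $O(d\sqrt{TL_\alpha}+\ell\sqrt T/d)$. The last terms sum to a constant times
$$\sum_k2^kr_h\,e^{-c\alpha2^kr_h/d_\ell}=O(d_\ell/\alpha).\qquad∎$$

**Proof of Theorem 10.** An admissible algorithm, stopped at round $T$, has $G=D=g\sqrt T$. Also $L(T,g\sqrt T)=L_g$. Letting $T\to\infty$ in Theorems 1 and 2 gives the lower bounds.

For the upper bounds we restart on a randomly shifted grid, which preserves the leading constant. Let $Q=e^{1/\epsilon}\ge4$, draw $U$ uniformly from $[0,1]$, and put $\tau_k=Q^{k+U}$ for $k\ge0$. Play $h$ while $t\le\tau_0$. On rounds $\tau_k<t\le\tau_{k+1}$, run the algorithm of Theorem 7 afresh with horizon $\lfloor\tau_{k+1}\rfloor$, budgets $G=D=g\sqrt{\tau_k}/2$ and $\ell=1$.

Fix $U$, and let $t$ lie in block $k$. Since $\sum_{i\le k}\sqrt{\tau_i}\le2\sqrt{\tau_k}$, the expected hint-based regret is at most $g\sqrt{\tau_k}\le g\sqrt t$. Every block has $L\le L_g+C$, and block $i<k$ has length at most $\tau_{i+1}$. Theorem 7(b) gives
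$$\mathbb E[\mathrm{Reg}(t)\mid U]\le\big(\tfrac12+\epsilon\big)d\sqrt{L_g}\,\big(\sqrt t+2\sqrt{\tau_k}\big)+C\Big(d+\frac dg\Big)\sqrt t+Cd^2L_g\ln(et).$$

For $t>Q$, the variable $\log_Q(t/\tau_k)$ is uniform on $(0,1]$. Hence $\mathbb E\sqrt{\tau_k}\le2\sqrt t/\ln Q=2\epsilon\sqrt t$, and
$$\mathcal C_d(g)\le\big(\tfrac12+\epsilon\big)(1+4\epsilon)\,d\sqrt{L_g}+C(d+d/g).$$
Fixing $\epsilon$ gives the order bound. Letting $d\to\infty$ and then $\epsilon\to0$ gives the limit. ∎

## Appendix C. Auxiliary Technical Lemma

**Lemma 12** (Hsu, Kakade and Zhang, 2012). *Let $\zeta\in\mathbb R^d$ be a random vector with $\mathbb E\,e^{\langle w,\zeta\rangle}\le e^{\sigma^2\|w\|^2/2}$ for all $w$. For every $x>0$,*
$$\mathbb P\Big(\|\zeta\|^2>\sigma^2\big(d+2\sqrt{dx}+2x\big)\Big)\le e^{-x}.$$
*In particular, $\|\zeta\|\le\sigma(\sqrt d+\sqrt{2x})$ with probability at least $1-e^{-x}$.*
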